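# Convex Hull Characterizations of Lexicographic Orderings over Partially Ordered Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a partial order that ranks the $p$ entries of a vector by significance, this paper studies the convex hull of the integral vectors in a box that lie lexicographically between two given integral vectors of the box. For a total order, the bounds and at most $2p$ further inequalities are known to give the convex hull. We extend these inequalities to every partial order and determine exactly which instances they describe. In particular, they give the convex hull for every box and every pair of bounding vectors if and only if the order contains no odd crown. Exactness for a given instance can be decided in polynomial time when only a lexicographic upper bound is imposed, and is coNP-complete to decide when both bounds are imposed. With only an upper bound, the inequalities approximate the convex hull within the factor $2(\sqrt2-1)$ for every partial order, and this constant is best possible. As an application, we obtain the convex hull of any system of weakly super-decreasing knapsack constraints defined on the root paths of a forest.

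**Keywords** convex hull, lexicographic ordering, partial order, ideal clutter, knapsack problem

## 1 Introduction

Given a strict partial order $\lhd$ on $N=\{1,\dots,p\}$, read $j\lhd i$ as "entry $j$ is more significant than entry $i$," and say that $j$ *precedes* $i$. Let $D_i=\{j: j\lhd i\}$, and number the entries so that $j\lhd i$ implies $j<i$. A vector $x$ is lexicographically at most $y$, written $x\preceq y$, if

$$x_i\le y_i\quad\text{for every } i \text{ such that } x \text{ and } y \text{ agree on } D_i. \tag{1}$$

For integral vectors $u,\eta,\alpha$ with $0\le\eta\le u$ and $0\le\alpha\le u$, this paper studies the convex hull of

$$S\equiv\{x\in\mathbb Z^p:\ 0\le x\le u,\ \eta\preceq x\preceq\alpha\}. \tag{2}$$

The choice $\eta=0$ removes the lexicographic lower bound.

Relation (1) is the classical lexicographic product over a partially ordered index set [9]. It is the usual lexicographic order when $\lhd$ is total, and the componentwise order when $\lhd$ is empty. By considering a minimal index of $D_i$ at which the vectors differ, we see that $x\preceq y$ holds exactly when every $i$ with $x_i>y_i$ is preceded by some $j$ with $x_j<y_j$. The relation is transitive. Indeed, if $x\preceq y\preceq z$ and $x,z$ agree on $D_i$, then induction along $D_i$ shows that $y$ agrees with both there, so that $x_i\le y_i\le z_i$.

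Call $m$ a *root* if $D_m=\emptyset$, and a *binary root* if also $u_m=1$. We assume throughout that

$$u\ge \mathbf 1,\qquad\text{and}\qquad \eta_m=0,\ \ \alpha_m=u_m\ \text{ for every root } m. \tag{3}$$

No generality is lost. An entry with $u_j=0$ can be deleted. A root $m$ satisfies $\eta_m\le x_m\le\alpha_m$ on $S$, so $S$ is empty if $\eta_m>\alpha_m$, and $m$ can be deleted if $\eta_m=\alpha_m$. When no deletion remains, we translate each root variable and tighten its bounds. We also note a symmetry: replacing $(x,\eta,\alpha)$ by $(u-x,u-\alpha,u-\eta)$ exchanges the two lexicographic bounds and preserves (3).

The convex hull is well understood when $\lhd$ is total. For binary vectors, the one-sided case appears in [12, 16] and the two-sided case in [18]. For general bounds and $\eta=0$, Adams, Belotti, and Shen [1, Theorem 2] and, independently, Gupte [15] show that the bounds and $p$ explicit inequalities give $\operatorname{conv}(S)$. Gupte [15] and Barbato, Grappe, Lacroix, and Pira [3] settle the two-sided case, where the convex hull is the intersection of the two one-sided hulls. Conforti, De Santis, Di Summa, and Rinaldi [6] give a version for unimodular cones. To our knowledge, these descriptions have not been extended to general partial orders. The special case with $u=\mathbf 1$, $\eta=0$, and an order having two levels is a set covering system with one private variable in each row. Its integrality is governed by the theory of balanced matrices [4, 11]; see also [8].

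This paper determines how far the hypothesis of a total order can be weakened. A *crown* of length $k\ge3$ consists of $2k$ distinct indices, the *leaders* $b_1,\dots,b_k$ and the *followers* $a_1,\dots,a_k$, among which the only relations are

$$b_l\lhd a_l\quad\text{and}\quad b_{l+1}\lhd a_l\qquad(l=1,\dots,k),$$

with subscripts taken modulo $k$. The crown is *odd* if $k$ is odd.

Section 2 constructs $2p$ valid inequalities for any partial order. Theorem 2 of Section 3 shows that, under (3), they give $\operatorname{conv}(S)$ together with the bounds if and only if no odd crown is compatible with $u,\eta,\alpha$ in an explicit sense. Hence the one-sided and two-sided theorems of [1, 3, 15] hold for all data on exactly those orders that have no odd crown. These include forests, interval orders, and orders of dimension two. Section 4 gives recognition and approximation results for arbitrary orders, and Section 5 treats knapsack systems.

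Our argument attaches a set covering problem to each objective function and analyzes it with Lehman's theorem [17]. The device of giving a binary variable and its complement separate columns, joined by a covering row, comes from work of Guenin [14] and of Nobili and Sassano [19] on ideal $0,\pm1$ matrices.

## 2 Construction of Valid Inequalities

Let

$$d=u-\alpha,\qquad A=\{j:\alpha_j>0\},\qquad B=\{j:\eta_j<u_j\}.$$

For $i=1,\dots,p$, define affine functions of $x$ recursively by

$$s_i=\alpha_i-x_i+d_iP_i,\qquad\text{where } P_i=\sum_{j\in D_i\cap A}s_j, \tag{4}$$

$$t_i=x_i-\eta_i+\eta_iT_i,\qquad\text{where } T_i=\sum_{j\in D_i\cap B}t_j. \tag{5}$$

These functions have integral coefficients, and the symmetry of Section 1 exchanges (4) and (5). By (3), every root $m$ satisfies

$$m\in A\cap B,\qquad s_m=u_m-x_m,\qquad t_m=x_m. \tag{6}$$

Our candidate for the convex hull is the polytope

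$$\bar F\equiv\{x\in\mathbb R^p:\ 0\le x\le u,\ \ s_i(x)\ge0\text{ and }t_i(x)\ge0\text{ for all } i\in N\}. \tag{7}$$

We first show that it has the correct integral points.

**Theorem 1** *For every partial order and all data satisfying (3), $S=\bar F\cap\mathbb Z^p$.*

*Proof* Let $x$ be integral with $0\le x\le u$. By symmetry, it suffices to show that $x\preceq\alpha$ if and only if $s_i(x)\geq 0$ for all $i$.

Suppose that $x\preceq\alpha$, and assume inductively that $s_j\ge0$ for $j<i$. If $x_i\le\alpha_i$, then $s_i\ge0$ by (4). Otherwise some $j\lhd i$ has $x_j<\alpha_j$. Then $j\in A$ and $s_j\ge\alpha_j-x_j\ge1$. Thus $P_i\ge1$, which gives $s_i\ge u_i-x_i\ge0$.

Conversely, suppose that all $s_i\ge0$. If $x$ agrees with $\alpha$ on $D_i$, then induction gives $s_j=0$ for all $j\in D_i$. Hence $\alpha_i-x_i=s_i\ge0$. $\square$

The recursion has the following closed form.

**Lemma 1** *We have $s_i=(\alpha_i-x_i)+\sum_{j\in D_i\cap A}\gamma_{ij}(\alpha_j-x_j)$, where*

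$$\gamma_{ij}=\sum d_{j_1}d_{j_2}\cdots d_{j_r}$$

*and the sum runs over all chains $j\lhd j_1\lhd\cdots\lhd j_r=i$ with $r\ge1$ and $j_1,\dots,j_{r-1}\in A$.*

*Proof* Substitution in (4) gives $\gamma_{ij}=d_i\bigl(1+\sum_{k\in A:\,j\lhd k\lhd i}\gamma_{kj}\bigr)$. The chain sums satisfy the same recursion, as is seen by grouping the chains according to their next-to-last element. $\square$

For a total order, the sum factors as $\gamma_{ij}=d_i\prod_{k\in A:\,j<k<i}(1+d_k)$, and the inequalities $s_i\ge0$ are those of [1, 15].

*Remark 1* When $\eta=0$, we have $t_i=x_i$, and each inequality $s_i\ge0$ with $\alpha_i<u_i$ defines a facet of $\operatorname{conv}(S)$, whatever the order. To see this, for $j\in A$ obtain $x^j$ from $\alpha$ by subtracting one from entry $j$ and raising every entry preceded by $j$ to its upper bound. Then $s(x^j)$ is the unit vector $e_j$. For $j\notin A$, choose a root $m\lhd j$ and obtain $x^j$ from $x^m$ by setting entry $j$ to zero, so that $s(x^j)=e_m+u_je_j$. As $s(\alpha)=0$, the points $\alpha,x^1,\dots,x^p$ of $S$ are affinely independent. Since $i$ is not a root, all of them except $x^i$ satisfy $s_i=0$.

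*Example 1* Let $p=4$, with $1\lhd2\lhd4$ and $1\lhd3\lhd4$, and with $2$ and $3$ incomparable. Take $u=(2,3,4,3)$, $\alpha=(2,1,1,1)$, and $\eta=(0,1,2,2)$. Apart from the bounds, (7) consists of

$$\begin{aligned}
2x_1+x_2&\le5, & x_1+x_2&\ge1,\\
3x_1+x_3&\le7, & 2x_1+x_3&\ge2,\\
12x_1+2x_2+2x_3+x_4&\le29,\qquad & 8x_1+2x_2+2x_3+x_4&\ge8.
\end{aligned}$$

This order has no crown, so Theorem 2 below shows that the system describes $\operatorname{conv}(S)$.

## 3 Convex Hull Representation

An odd crown need not produce a fractional extreme point, because the data may make it harmless. The following definition singles out the crowns that do.

**Definition** An *obstruction* is an odd crown whose followers are each labeled positive or negative so that the following conditions hold.

- **(O1)** Each positive follower $a$ has $\alpha_a<u_a$, and the two leaders preceding it lie in $A$. Each negative follower $a$ has $\eta_a>0$, and the two leaders preceding it lie in $B$.
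- **(O2)** Every $j\in A\cap B$ that precedes followers of both signs is a leader of the crown and a binary root.

Condition (O2) is vacuous when all followers have the same sign. We begin with a simple way to recognize crowns.

**Lemma 2** *Let $k\ge3$, let $b_1,\dots,b_k$ be distinct, and let $a_1,\dots,a_k$ be distinct. If $b_h\lhd a_l$ holds exactly when $h\in\{l,l+1\}$ modulo $k$, then these indices form a crown.*

*Proof* If $b_h\lhd b_{h'}$, then $b_h$ precedes both $a_{h'-1}$ and $a_{h'}$, which forces $h=h'$, a contradiction. If $a_l\lhd a_{l'}$, then $b_l$ and $b_{l+1}$ both precede $a_{l'}$, which forces $l=l'$, again a contradiction. Finally, if $a_l$ equals or precedes $b_h$, then $b_l\lhd b_h$, which has been excluded. $\square$

**Lemma 3** *If an obstruction exists, then $\bar F$ has a nonempty face containing no integral point.*

*Proof* The constraints $0\le x_i\le u_i$, $s_i\ge0$, and $t_i\ge0$ together state that $L_i\le x_i\le U_i$, where

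$$L_i=\eta_i\max\{0,1-T_i\},\qquad U_i=\alpha_i+d_i\min\{1,P_i\}.$$

These limits depend only on the entries in $D_i$. If the constraints hold for all indices below $i$, then $L_i\le U_i$. This is clear for a root. Otherwise, a root $m\lhd i$ gives $P_i+T_i\ge s_m+t_m=u_m\ge1$, and so

$$L_i\le u_i\max\{0,1-T_i\}\le u_i\min\{1,P_i\}\le U_i .$$

Let $E^+$ be the set of $j\in A$ that precede a positive follower, and let $E^-$ be the set of $j\in B$ that precede a negative follower. Neither set contains a follower. Every leader lies in $E^+\cup E^-$ by (O1), and $E^+\cap E^-$ consists of leaders that are binary roots by (O2). Define $\bar x$ for $i=1,\dots,p$ by

$$\bar x_i=\begin{cases}
\alpha_i-\frac12 & \text{if } i \text{ is a leader in } E^+,\\
\eta_i+\frac12 & \text{if } i \text{ is a leader in } E^-,\\
L_i & \text{if } i \text{ is a nonleader in } E^- \text{ or a negative follower},\\
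U_i & \text{otherwise.}
\end{cases}$$

The first two cases both give $\frac12$ on $E^+\cap E^-$. Positive followers and nonleaders in $E^+$ fall under the last case.

We show by induction on $i$ that $L_i\le\bar x_i\le U_i$, and that at $\bar x$:

- a leader in $E^+$ has $s_i=\frac12$, a nonleader in $E^+$ has $s_i=0$, and a positive follower has $s_i=0$ and $\bar x_i=u_i$;
- a leader in $E^-$ has $t_i=\frac12$, a nonleader in $E^-$ has $t_i=0$, and a negative follower has $t_i=0$ and $\bar x_i=0$.

The inequalities $L_i\le \bar x_i\le U_i$ need checking only for leaders. By symmetry, it is therefore enough to consider an index $i$ that lies in $E^+$ or is a positive follower. Then $D_i\cap A\subseteq E^+$, so $P_i$ is half the number of leaders in $D_i\cap A$. This number is zero for a leader, at most two for any other element of $E^+$, and exactly two for a positive follower. Hence $P_i\le1$ and $s_i=U_i-\bar x_i$, which gives the stated values.

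It remains to check that $\bar x_i\ge L_i$ for a leader $i\in E^+$. Here $\bar x_i\geq\frac12$, and we claim that $L_i=0$. If $i$ is a root, then $\eta_i=0$. Otherwise, a root $m\lhd i$ is a nonleader in $E^+$, so $s_m=0$ and $T_i\ge t_m=u_m\ge1$. The induction is complete, and $\bar x\in\bar F$.

Suppose that an integral point $x$ lies on the smallest face of $\bar F$ containing $\bar x$. For a positive follower $a=a_l$, the equations $s_a=0$ and $x_a=u_a$ give $P_a=1$, because $d_a>0$. As $s_j=0$ for the nonleaders in $E^+$, we obtain $s_{b_l}+s_{b_{l+1}}=1$. In the same way, $t_{b_l}+t_{b_{l+1}}=1$ for a negative follower $a_l$.

For a leader $b$, put $\pi_b=s_b(x)$ if $b\in E^+$, and $\pi_b=1-t_b(x)$ if $b\in E^-$. By (6), the two definitions agree on binary roots. The integers $\pi_b$ satisfy $\pi_{b_l}+\pi_{b_{l+1}}=1$ for all $l$. Summing gives $2\sum_l\pi_{b_l}=k$, which is impossible for odd $k$. $\square$

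The converse takes three steps. The first turns a point of $\bar F$ into a fractional cover.

**Lemma 4** *For each $x\in\bar F$ there are nonnegative vectors $\sigma,v,\tau,w\in\mathbb R^p$ such that, for all $i$,*

$$\sigma_i+d_iv_i\le u_i-x_i,\qquad v_i+\sum_{j\in D_i\cap A}\sigma_j\ge1, \tag{8}$$

$$\tau_i+\eta_iw_i\le x_i,\qquad w_i+\sum_{j\in D_i\cap B}\tau_j\ge1, \tag{9}$$

*and such that $\sigma_m=u_m-x_m$ and $\tau_m=x_m$ for every root $m$.*

*Proof* Set $(\sigma_i,v_i)=(s_i,1-P_i)$ if $P_i\le1$, and $(\sigma_i,v_i)=(0,0)$ otherwise. This gives the required value of $\sigma_m$ at each root. The first inequality of (8) follows from $x_i\le u_i$ and the identity $u_i-x_i=s_i+d_i(1-P_i)$.

If every $j\in D_i\cap A$ has $P_j\le1$, then the sum in (8) equals $P_i$, and the second inequality holds. Otherwise, choose a minimal $j\in D_i\cap A$ with $P_j>1$. By transitivity, $D_j\cap A\subseteq D_i\cap A$, and by minimality, $\sigma$ agrees with $s$ on $D_j\cap A$. The sum in (8) is therefore at least $P_j>1$. The vectors $\tau$ and $w$ are obtained by symmetry. $\square$

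The second step retains only the covering constraints that matter for a given objective $c\in\mathbb R^p$. Let $M$ be the set of binary roots, and define

$$N^+=\{i\notin M:c_i\ge0\},\qquad I^+=\{i\in N^+:\ \alpha_i<u_i,\ D_i\cap A\cap N^-=\emptyset\},$$

$$N^-=\{i\notin M:c_i<0\},\qquad I^-=\{i\in N^-:\ \eta_i>0,\ D_i\cap B\cap N^+=\emptyset\}.$$

Introduce *positive* variables $\sigma_j$ for $j\in A\setminus N^-$ and $v_i$ for $i\in I^+$. Introduce *negative* variables $\tau_j$ for $j\in B\setminus N^+$ and $w_i$ for $i\in I^-$. These names are labels only, and all variables are restricted to be at least zero. Let $Q_c$ be the polyhedron defined by these restrictions and

$$v_i+\sum_{j\in D_i\cap A}\sigma_j\ge1\qquad(i\in I^+), \tag{10}$$

$$w_i+\sum_{j\in D_i\cap B}\tau_j\ge1\qquad(i\in I^-), \tag{11}$$

$$\sigma_m+\tau_m\ge1\qquad(m\in M). \tag{12}$$

**Lemma 5** *If $Q_c$ has only integral extreme points, then for each $x\in\bar F$ there is an $x^*\in S$ with $c^Tx^*\ge c^Tx$.*

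*Proof* Write $c_i^+=\max\{c_i,0\}$ and $c_i^-=\max\{-c_i,0\}$. Reading every variable absent from $Q_c$ as zero, define

$$f(x)=\sum_i\bigl[c_i^+(u_i-x_i)+c_i^-x_i\bigr],\qquad
\Phi=\sum_i\bigl[c_i^+(\sigma_i+d_iv_i)+c_i^-(\tau_i+\eta_iw_i)\bigr].$$

Since $f(x)$ is a constant minus $c^Tx$, we seek $x^*\in S$ with $f(x^*)\le f(x)$.

Lemma 4 gives a point with $\Phi\le f(x)$ on the face of $Q_c$ where all of (12) hold with equality. As $\Phi\ge0$ on $Q_c$, some extreme point of this face also has $\Phi\le f(x)$. That point is integral, and hence binary, since no extreme point of a set covering polyhedron has an entry above one. Denote it by $(\sigma,v,\tau,w)$, and define $x^*$ for $i=1,\dots,p$ as follows.

- For $i\in M$, set $x_i^*=\tau_i=1-\sigma_i$.
- For $i\in N^+$, set $x_i^*=\alpha_i-\sigma_i$ if $x^*$ agrees with $\alpha$ on $D_i$, and $x^*_i=u_i$ otherwise.
- For $i\in N^-$, set $x_i^*=\eta_i+\tau_i$ if $x^*$ agrees with $\eta$ on $D_i$, and $x^*_i=0$ otherwise.

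We have $0\le x^*\le u$, because $\sigma_i=1$ requires $i\in A$ and $\tau_i=1$ requires $i\in B$.

*Claim.* If $x^*$ agrees with $\alpha$ on $D_i$, then $x_i^*\le\alpha_i$. The inequality is strict if $\sigma_i=1$ or $i\in A\cap N^-$.

For $i\in M\cup N^+$, the claim holds because $x_i^*=\alpha_i-\sigma_i$. A root $i\in N^-$ is not binary, so $x_i^*=\tau_i\le1<u_i=\alpha_i$. Any other $i\in N^-$ is preceded by a root $m$, and $x_m^*=\alpha_m\ne\eta_m$ gives $x_i^*=0$. This proves the claim, and with it $x^*\preceq\alpha$.

We next show that

$$u_i-x_i^*\le\sigma_i+d_iv_i\qquad(i\in M\cup N^+). \tag{13}$$

This is immediate unless $i\in N^+$, $d_i>0$, and $x^*$ agrees with $\alpha$ on $D_i$. In that case, for each $j\in D_i\cap A$, the vectors $x^*$ and $\alpha$ agree on $D_j\cup\{j\}$. The claim then gives $j\notin N^-$ and $\sigma_j=0$. Thus $i\in I^+$, and (10) forces $v_i=1$, which proves (13).

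By the symmetric argument, $\eta\preceq x^*$, and $x_i^*\le\tau_i+\eta_iw_i$ for $i\in M\cup N^-$. Hence $x^*\in S$ and $f(x^*)\le\Phi\le f(x)$. $\square$

The third step uses two published results, which we now state; see [7] for background. A *clutter* is a family of subsets, called members, of a finite ground set, none of which contains another. It is *ideal* if the polyhedron

$$\Bigl\{z\ge0:\ \sum_{e\in R}z_e\ge1\text{ for all members }R\Bigr\}$$

has only integral extreme points. Given disjoint sets $X$ and $Y$ of elements, the *minor* obtained by deleting $X$ and contracting $Y$ is a clutter on the remaining elements. Its members are the minimal sets among the $R\setminus Y$, where $R$ ranges over the members disjoint from $X$. A nonideal clutter is *minimally nonideal* if all its proper minors are ideal. Every nonideal clutter has a minimally nonideal minor. A $0/1$ matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column.

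**Fact 1** (Berge [4]; see also [11]) *A clutter whose incidence matrix is balanced is ideal.*

**Fact 2** (Lehman [17]; see also [7, Chapter 4]) *A minimally nonideal clutter on $n$ elements satisfies one of the following.*

*(a) We have $n\ge3$ and, after relabeling, the members are $\{1,2\},\{1,3\},\dots,\{1,n\}$ and $\{2,\dots,n\}$.*

*(b) The minimum cardinality $r$ of a member is at least two, there are exactly $n$ members of cardinality $r$, every element lies in exactly $r$ of them, and their incidence matrix is nonsingular.*

Fact 1 alone is not enough, because the matrix of (10)–(12) can be unbalanced when there is no obstruction.

**Lemma 6** *If $Q_c$ has a fractional extreme point for some $c$, then an obstruction exists.*

*Proof* Let $R_i$, for $i\in I^+\cup I^-$, be the set of variables in the corresponding constraint (10) or (11). Call the sets $\{\sigma_m,\tau_m\}$ from (12) *pairs*. Each $R_i$ has a private variable $v_i$ or $w_i$, and only pairs contain variables of both signs. Hence these sets form a clutter, which is nonideal by hypothesis.

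Take a minimally nonideal minor $\mathcal K$ with ground set $V$, obtained by deleting $X$ and contracting $Y$. Say that a member of the original clutter *survives* if it is disjoint from $X$. By Fact 2, every member of $\mathcal K$ has at least two elements. Therefore every surviving member has at least two elements in $V$. In particular, a surviving pair is contained in $V$ and is a member of $\mathcal K$.

*Case 1: no pair survives.* The incidence matrix of $\mathcal K$ is then a submatrix of the matrix of (10) and (11), and it is unbalanced by Fact 1. A square submatrix of odd order with two ones in each row and column splits into cycles, one of which is odd. Thus the matrix of (10) and (11) contains the incidence matrix of a cycle of odd length $k\ge3$.

This submatrix uses no column $v_i$ or $w_i$. Being connected, it lies entirely within (10) or entirely within (11). In the former case its rows are indexed by elements $a_l\in I^+$, its columns are indexed by elements $b_h\in A$, and an entry equals one exactly when $b_h\lhd a_l$. Lemma 2 gives an odd crown, which is an obstruction when all its followers are labeled positive. The latter case is symmetric.

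*Case 2: some pair $\{\sigma_m,\tau_m\}$ survives.* We first identify the structure of $\mathcal K$. In alternative (a) of Fact 2, any two elements lie in a common member. However, a third element of $V$ shares no member with $\tau_m$ if it is positive, and shares none with $\sigma_m$ if it is negative. So alternative (b) holds, with $r=2$.

The two-element members of $\mathcal K$ are thus the edges of a 2-regular graph $G$ on $V$. By nonsingularity, each component of $G$ is an odd cycle. There is only one component. Otherwise, deleting all elements outside one cycle would leave a proper minor whose members have at least two elements and include the edges of that cycle. The vector with all entries $\frac12$ would be an extreme point for this minor, contradicting minimality.

Next we read off the leaders and followers. A variable $v_i$ or $w_i$ lies in at most one member of $\mathcal K$, so it is not a vertex of $G$. The edges that join variables of opposite signs are precisely the surviving pairs. Their number is therefore even and at least two, and they are pairwise disjoint. Hence the number $k$ of other edges is odd and at least three.

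Each of these $k$ edges equals $R_a\cap V$ for some surviving $R_a$. Choose one such $a$ for each edge, and label it positive if $a\in I^+$ and negative if $a\in I^-$. In cyclic order, these are distinct indices $a_1,\dots,a_k$. Now shrink each pair in $G$ to a single vertex, and name each vertex by the index of its variable. If both $\sigma_j$ and $\tau_j$ lie in $V$, they form a surviving pair, so the resulting names $b_1,\dots,b_k$ are distinct. Number them so that the edge of $a_l$ joins $b_l$ and $b_{l+1}$. Then $b_l$ and $b_{l+1}$ precede $a_l$, and the requirements of (O1) hold by the definitions of $I^\pm$ and $R_a$.

Suppose that $j\in A\cap B$ precedes a positive $a_l$ and a negative $a_{l'}$. The definitions of $I^+$ and $I^-$ give $j\notin N^-$ and $j\notin N^+$, so $j\in M$. Also, $\sigma_j\in R_{a_l}$ and $\tau_j\in R_{a_{l'}}$, so neither variable lies in $X$, and their pair survives. We have shown that

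$$\text{every such } j \text{ is a binary root with } \sigma_j,\tau_j\in V. \tag{14}$$

In particular, $j$ is one of $b_1,\dots,b_k$, as (O2) requires.

By Lemma 2, it remains to show that $b_h\lhd a_l$ implies $h\in\{l,l+1\}$. By symmetry, let $a_l$ be positive, and write $b=b_h$. If $V$ contains a variable $\sigma_b$, then $b\in D_{a_l}\cap A$. Thus $\sigma_b$ belongs to the edge $R_{a_l}\cap V$, and $h\in\{l,l+1\}$.

Otherwise, $\tau_b\in V$, and both $a_{h-1}$ and $a_h$ are negative. Choose a root $m'$ that equals or precedes $b$. It lies in $A\cap B$ and precedes both $a_l$ and $a_h$. By (14), $\sigma_{m'},\tau_{m'}\in V$, and so $m'\ne b$. Since $m'$ and $b$ both precede $a_{h-1}$ and $a_h$, the edges $R_{a_{h-1}}\cap V$ and $R_{a_h}\cap V$ both equal $\{\tau_{m'},\tau_b\}$. This is impossible, as these edges are distinct. $\square$

The lemmas combine to give the main result.

**Theorem 2** *Let $\lhd$ be any partial order on $N$, and let $u,\eta,\alpha$ be integral vectors satisfying $0\le\eta\le u$, $0\le\alpha\le u$, and (3). Then $\bar F=\operatorname{conv}(S)$ if and only if there is no obstruction.*

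*Proof* Theorem 1 gives $\operatorname{conv}(S)\subseteq\bar F$. If an obstruction exists, the inclusion is strict by Lemma 3. If none exists, Lemmas 5 and 6 show that every linear function has the same maximum over $\bar F$ as over $S$, so the two polytopes coincide. $\square$

**Corollary 1** *The following statements about a partial order are equivalent.*

*(a) It contains no odd crown.*

*(b) $\bar F=\operatorname{conv}(S)$ for all data satisfying (3).*

*(c) $\bar F=\operatorname{conv}(S)$ for all data satisfying (3) with $u=\mathbf 1$ and $\eta=0$.*

*Proof* Theorem 2 shows that (a) implies (b), and (c) is a special case of (b). Given an odd crown, take $u=\mathbf 1$ and $\eta=0$, and let $\alpha$ be zero on the followers and one elsewhere. Then (3) holds, and labeling all followers positive gives an obstruction. Hence (c) implies (a). $\square$

The reductions leading to (3) only pass to induced suborders. Thus, for an order without odd crowns, Corollary 1 yields the convex hull of (2) for arbitrary $\eta$ and $\alpha$ in the box. Every crown has order dimension three and contains two mutually incomparable two-element chains [20]. The corollary therefore covers all interval orders and all orders of dimension at most two, including series-parallel orders. For total orders it gives the convex hull theorems of [1, 3, 15].

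The next example shows that the two lexicographic bounds can interact, and illustrates (O2).

*Example 2* Let $p=6$, with roots $1,2,3$ and with $D_4=\{1,2\}$, $D_5=\{1,3\}$, $D_6=\{2,3\}$. Take $u=\mathbf 1$, $\alpha=(1,1,1,0,0,1)$, and $\eta=(0,0,0,0,0,1)$. Apart from the bounds, (7) reads

$$x_1+x_2+x_4\le2,\qquad x_1+x_3+x_5\le2,\qquad x_2+x_3+x_6\ge1.$$

Condition (O1) forces followers $4$ and $5$ to be positive and follower $6$ to be negative. This labeling is an obstruction, and $(\frac12,\frac12,\frac12,1,1,0)$ is an extreme point of $\bar F$. There is no obstruction if either lexicographic bound is dropped. So, in contrast to total orders, $\operatorname{conv}(S)$ is strictly smaller than the intersection of the two one-sided hulls.

Now change $u_2$ and $\alpha_2$ to $2$, so that the first inequality becomes $x_1+x_2+x_4\le3$. Root $2$ precedes followers of both signs and is no longer binary. Thus (O2) fails, and $\bar F=\operatorname{conv}(S)$ although the order is unchanged.

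## 4 Recognition and Approximation for Arbitrary Orders

We first consider the problem of testing the criterion of Theorem 2.

**Theorem 3** *Consider data satisfying (3).*

*(a) Suppose that $\eta=0$. Let $Z$ be the $0/1$ matrix with rows $\{i:\alpha_i<u_i\}$ and columns $A$ in which $Z_{ij}=1$ exactly when $j\lhd i$. Then $\bar F=\operatorname{conv}(S)$ if and only if $Z$ is balanced. This can be decided in polynomial time.*

*(b) For general $\eta$, deciding whether $\bar F=\operatorname{conv}(S)$ is coNP-complete, even if all $u_i\le 2$ and the order has no three-element chain.*

*Proof* (a) When $\eta=0$, no follower can be negative. An obstruction is then an odd crown whose followers are rows of $Z$ and whose leaders are columns of $Z$. By Lemma 2, one exists exactly when $Z$ contains the incidence matrix of an odd cycle, that is, when $Z$ is unbalanced. Balancedness can be tested in polynomial time [5].

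(b) An obstruction certifies that the polytopes differ, so the problem is in coNP. For hardness, take a 3-SAT formula with $n$ variables and $n'$ clauses. Form a graph with hubs $g_0,\dots,g_{n+n'}$, and assign each variable and each clause its own pair of consecutive hubs. Join the hubs of a variable by two paths of length two, labeled by its two literals. Join the hubs of a clause by three paths of length two, labeled by its literals. Each path has its own midpoint. Finally, add the edge $g_0g_{n+n'}$. The odd cycles of this graph consist of that edge and one path for each variable and each clause.

Make every vertex a binary root, and make every edge an index $e$ with $u_e=1$ that is preceded by its two ends. Set $\eta_e=\alpha_e=1$ on clause paths, and $\eta_e=\alpha_e=0$ on all other edges. By (O1), the former edges can only be negative followers, and the latter only positive followers. For each clause path, with label $\lambda$, add an extra root $m$ with $\eta_m=0$ and $\alpha_m=u_m=2$. Let it precede exactly two indices: one edge of that path, and one edge of the variable path labeled $\neg\lambda$.

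By (O2), the two successors of an extra root cannot both be followers of an obstruction. In particular, an extra root is never a leader. The obstructions are therefore exactly the odd cycles of the graph that never use a clause path labeled $\lambda$ together with the variable path labeled $\neg\lambda$. Such a cycle exists if and only if the formula is satisfiable. $\square$

We do not give a complete description of $\operatorname{conv}(S)$ when an obstruction is present, and no description of polynomial size exists in general. Given a graph, make each vertex a binary root, and make each edge an index $e$ with $u_e=1$ and $\alpha_e=0$ that is preceded by its ends. Take $\eta=0$. The face of $\operatorname{conv}(S)$ on which all edge entries equal one is a copy of the stable set polytope of the graph. Some families of these polytopes have no extended formulation of polynomial size [10].

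For $\eta=0$, however, $\bar F$ is always close to the convex hull. The constant below is that of Ageev and Sviridenko [2] for the maximization version of uncapacitated facility location. Lemma 4 lets us apply randomized rounding of the kind used there and in [13].

**Theorem 4** *Let $\rho=2(\sqrt2-1)\approx0.828$. For every partial order and all data satisfying (3) with $\eta=0$,*

$$\rho\bar F\subseteq\operatorname{conv}(S)\subseteq\bar F.$$

*No larger constant has this property for all such instances.*

*Proof* Let $x\in\bar F$, and take $\sigma$ and $v$ from Lemma 4. Replace $\sigma_j$ by $\min\{1,\sigma_j\}$ for $j\in A$, and by zero for $j\notin A$. This preserves (8), and so

$$x_i\le\alpha_i-\sigma_i+d_iz_i,\qquad\text{where } z_i=\min\Bigl\{1,\sum_{j\in D_i\cap A}\sigma_j\Bigr\}. \tag{15}$$

Form a random set $W\subseteq A$ by omitting each $j\in A$ independently with probability $\rho(1-\sigma_j)$. With brackets denoting indicators, put

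$$\xi_i=\alpha_i-[i\in W]+d_i\,[W\cap D_i\ne\emptyset].$$

Then $0\le\xi\le u$. If $\xi_i>\alpha_i$, then $W\cap D_i$ is nonempty, and a minimal element $j$ of this set has $\xi_j=\alpha_j-1$. Hence $\xi\in S$.

The expectation of $\alpha_i-[i\in W]$ is at least $\rho(\alpha_i-\sigma_i)$. For $i\in A$ this holds because $\alpha_i\ge1$, and for $i\notin A$ both quantities vanish. We claim also that $\Pr(W\cap D_i\ne\emptyset)\ge\rho z_i$. Let $k=|D_i\cap A|$, where the case $k=0$ is trivial. By the arithmetic–geometric mean inequality, the probability is at least $\varphi(z_i)$, where

$$\varphi(z)=1-\rho^k(1-z/k)^k .$$

This function is concave on $[0,1]$, and $\varphi(0)\ge0$. It therefore suffices to show that $\varphi(1)\ge\rho$. Since $1-\rho=\rho^2/4$, this is the inequality

$$\rho^k(1-1/k)^k\le\rho^2/4 .$$

It is trivial for $k=1$ and holds with equality for $k=2$. For $k=3$, $k=4$, and $k\ge5$, it follows from $\rho\le\frac{27}{32}$, $\rho\le\frac89$, and $\rho^3\le \mathrm e/4$, respectively.

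By (15), the point $\mathbb E\,\xi\in\operatorname{conv}(S)$ satisfies $\mathbb E\,\xi\ge\rho x$. As $\eta=0$, the set $S$ is closed under setting an entry to zero. Hence $\operatorname{conv}(S)$ contains every nonnegative vector below one of its points, and $\rho x\in\operatorname{conv}(S)$.

For sharpness, apply the graph construction preceding the theorem to the complete graph on $n$ vertices. The point $x$ with vertex entries $\frac12$ and edge entries $1$ lies in $\bar F$. Suppose that $\theta x$ is the mean of a random point of $S$, and let $\nu$ count the vertex entries of that point that equal one. Then $\mathbb E\,\nu=\theta n/2$, and at most $\binom n2-\binom\nu2$ edge entries equal one. By convexity,

$$\theta\le1-\frac{(\theta n/2)(\theta n/2-1)}{n(n-1)} .$$

A constant $\theta$ that works for all $n$ thus satisfies $\theta\le1-\theta^2/4$, so $\theta\le\rho$. $\square$

## 5 Conclusions and Extensions to Systems of Knapsack Constraints

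This paper has extended the linear-size description of lexicographic intervals from total orders to all partial orders without odd crowns. For every other order, it has identified the data for which the description remains exact. We close with an application to knapsack constraints having different supports.

On a total order, a knapsack constraint with weakly super-decreasing coefficients is equivalent to a lexicographic bound [1, 15]. Gupte [15] uses this fact to convexify intersections of such constraints on a common support, and observes that the argument breaks down when some coefficients are zero. Partial orders accommodate a natural family of different supports.

Suppose that $\lhd$ is a *forest*, meaning that every $D_i$ is a chain. A *path knapsack* is a constraint

$$\sum_{j\in C}q_jx_j\le q_0\qquad\text{or}\qquad\sum_{j\in C}q_jx_j\ge q_0,$$

where $C=D_i\cup\{i\}$ for some $i$, and where

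$$q_j>0\quad\text{and}\quad q_j\ge\sum_{k\in C:\ j\lhd k}q_ku_k\qquad(j\in C). \tag{16}$$

Such constraints arise, for example, when an integer is chosen digit by digit along a scenario tree and each scenario imposes its own limits on the result.

**Corollary 2** *Let $K$ be the set of integral vectors $0\le x\le u$ satisfying finitely many path knapsacks of a forest, each with its own path, coefficients, direction, and right-hand side. If $K\neq\emptyset$, then $K$ has the form (2). After the reductions leading to (3), $\operatorname{conv}(K)$ is the polytope (7), so it needs at most $2p$ inequalities besides bounds on the variables.*

*Proof* By (16), the left side of a path knapsack is nondecreasing in the lexicographic order of the entries in $C$. A constraint of the first type is therefore equivalent to $x\preceq\beta$, where $\beta$ equals its lexicographically largest solution on $C$ and equals $u$ elsewhere. Let $\beta^1,\dots,\beta^r$ be the vectors so obtained. For $i=1,\dots,p$, define

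$$\alpha_i=\min\bigl(\{u_i\}\cup\{\beta^h_i:\ \beta^h\text{ agrees with }\alpha\text{ on }D_i\}\bigr).$$

Then $\alpha\preceq\beta^h$ for all $h$, so $x\preceq\alpha$ implies $x\preceq\beta^h$ for all $h$. Conversely, suppose that $x\le u$ and $x\preceq\beta^h$ for all $h$. If $x$ agrees with $\alpha$ on $D_i$, then $x_i$ is at most every number in the above minimum. Hence $x\preceq\alpha$.

By symmetry, the constraints of the second type are together equivalent to a single bound $\eta\preceq x$. Thus $K$ has the form (2). A forest contains no crown, since a follower has two incomparable predecessors. The result now follows from Corollary 1. $\square$
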